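\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}

\title{Accelerated randomized coordinate descent to compute\\ the minimum volume enclosing ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $m$ points in $\R^n$, the Wolfe--Atwood algorithm and the coordinate descent algorithm of Tao, Zhang and Lu come with a bound of $\tO(mn^2/\epsilon)$ arithmetic operations for an $\epsilon$-approximately optimal solution of the minimum volume enclosing ellipsoid (MVEE) problem. We propose an accelerated randomized coordinate descent (ARCD) algorithm and prove that it finds such a solution in $\tO(m+\sqrt{mn/\epsilon})$ coordinate steps and $\tO(mn^2+n^2\sqrt{mn/\epsilon})$ operations, in expectation. The bounds hold for every spanning point set, contain no condition number, and do not use fast matrix multiplication. For $\epsilon\ge n/m$, the whole computation costs as much as one ordinary evaluation of the gradient, up to logarithmic factors. An enclosing ellipsoid with at most $1+\eta$ times the minimum volume is obtained in $\tO(mn^2+n^3\sqrt{m/\eta})$ expected operations, compared with the classical $\tO(mn^3/\eta)$.
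\end{abstract}

\noindent\textbf{Keywords:} Minimum Volume Enclosing Ellipsoid; Randomized Coordinate Descent; Acceleration

\noindent\textbf{MSC:} 90C25, 90C60, 68W20

\section{Introduction}

This paper concerns the cost of computing the minimum volume enclosing ellipsoid (MVEE) of points $x_1,\ldots,x_m\in\R^n$. The problem goes back to John \cite{John}, who showed that this ellipsoid rounds the convex hull of the points. Its dual is the D-optimal design problem of statistics. Applications in optimization, geometry and data analysis are described in \cite{Todd2016}.

The known methods fall into three groups. The first aims at high accuracy. It includes Newton-type methods \cite{NN,SunFreund} and cutting plane methods \cite{LSW}. The best bounds in this group are polylogarithmic in the reciprocal of the error $\epsilon$, but have a high degree in $m$ or $n$.

The second group works on one point at a time. Khachiyan \cite{Khachiyan} proved that a Frank--Wolfe method takes $\tO(n/\epsilon)$ iterations of $O(mn)$ operations each. Kumar and Y{\i}ld{\i}r{\i}m \cite{KY} improved the initialization. The Wolfe--Atwood (WA) algorithm, analyzed in \cite{TY,AST}, attains a stronger, two-sided optimality condition at the same cost. Tao, Zhang and Lu \cite{TZL} proposed a coordinate descent (CD) algorithm with the Gauss--Southwell rule. Their global convergence theorem bounds the number of iterations by $O(n(1+mu_{\max})/\epsilon)$ plus terms independent of $\epsilon$, where $u_{\max}$ bounds the weights, and they report a total of $O(mn^2/\epsilon)$ operations. Linear convergence is known locally \cite{AST,TZL} and globally \cite{Zhao}. Li et al.\ \cite{Li} obtain accelerated and quadratic rates after the optimal face has been identified. These faster rates all involve constants that depend on the data.

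The third group changes all weights at once. Cohen, Cousins, Lee and Yang \cite{CCLY} showed that $O(\epsilon^{-1}\ln(m/n))$ multiplicative updates suffice. Sketching and fast matrix multiplication make these updates cheaper \cite{CCLY,Cao,WY}. In both the second and the third group, the data-independent bounds multiply the size of the input by at least $1/\epsilon$. This matters because even a constant-factor guarantee on the volume calls for $\epsilon$ of order $1/n$.

We improve the global theorem of \cite{TZL} in the number of steps and in the cost of a step. \textbf{Our accelerated randomized coordinate descent (ARCD) algorithm attains the same two-sided condition in $\tO(m+\sqrt{mn/\epsilon})$ expected steps, at an amortized cost of $\tO(n^2)$ operations per step.} Up to logarithms, this divides the bound $mn^2/\epsilon$ by $\min\{1/\epsilon,\sqrt{m/(n\epsilon)}\}$. The total work is that of $\tO(1+\sqrt{n/(m\epsilon)})$ ordinary evaluations of the gradient.

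Several ideas are borrowed. The outer loop is a contracting proximal method in the sense of Doikov and Nesterov \cite{DN}. Accelerating a randomized solver by an outer loop goes back to \cite{SSZ,LMH}. Coordinate steps in a Bregman geometry are studied in \cite{HR}, and the logarithmic barrier is used as a reference function for this problem in \cite{LFN}. Coordinates are sampled according to their smoothness in \cite{Nesterov}, and according to their residuals in \cite{CQR} and in the randomized variant of \cite{TZL}. Sampling from a tree of sketches, with a rejection step that makes the distribution exact, is a technique from interior-point methods; see \cite{BLL}.

What is new is the combination of a regularizer and a sampling rule. The regularizer adds to the entropy a barrier whose weight decreases at the same rate as the error. The rule then solves each proximal subproblem in $\tO(m)$ steps, although the objective has no global smoothness constant. Its sampling weights are squared norms of affine functions of an $n\times n$ matrix, so it can be carried out without scanning the points.

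Section 2 recalls the model and compares the complexity bounds. Section 3 presents the algorithm. Section 4 proves the two main results, Theorem \ref{thm:steps} on the number of steps and Theorem \ref{thm:ops} on the number of operations. Section 5 concludes, and the Appendix verifies some scalar inequalities.

\subsection{Notations}

The matrix $X=[x_1,\ldots,x_m]$ has rank $n$, and we assume $m\ge2$ and $0<\epsilon\le1$. We write $e$ for the vector of ones, $e_i$ for a unit coordinate vector, $\triangle_m$ for the probability simplex, and $U$ for the diagonal matrix with diagonal $u$. The norm is Euclidean, and $\preceq$ is the semidefinite order. The symbol $\tO$ hides a fixed power of $\ln(m/\epsilon)$. We use the real number model, in which a square root, a logarithm and a uniform random number also count as one operation each.

\section{Theory and Algorithm of MVEE}

\subsection{Model and Duality}

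The smallest ellipsoid $\{x: x^THx\le n\}$ that contains the points is given by
\begin{equation}\tag{$P$}
\min_{H\succ0}\ -\ln\det H\qquad\text{s.t.}\quad x_i^THx_i\le n,\quad i=1,\ldots,m.
\end{equation}
Its Lagrange dual is
\begin{equation}\tag{$D$}
\min_{u\ge0}\ h(u)=-\ln\det(XUX^T)+n(e^Tu-1).
\end{equation}
Put $H(u)=(XUX^T)^{-1}$. We use the accuracy criteria of \cite{Khachiyan,AST,TZL}.

\begin{definition}
A vector $u\in\triangle_m$ with $XUX^T\succ0$ is \emph{$\epsilon$-primal feasible} if $x_i^TH(u)x_i\le(1+\epsilon)n$ for all $i$. It is \emph{$\epsilon$-approximately optimal} if, in addition, $x_i^TH(u)x_i\ge(1-\epsilon)n$ whenever $u_i>0$.
\end{definition}

\subsection{MVEE of an Arbitrary Point Set}\label{sec:lift}

A free center is handled by the usual lifting \cite{Khachiyan}. Suppose that the points span $\R^n$ affinely, and let $u$ be $\epsilon$-primal feasible for the points $(x_i,1)\in\R^{n+1}$. With $\bar x=Xu$ and $\Sigma=XUX^T-\bar x\bar x^T$, block inversion gives
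\begin{equation}\label{eq:lift}
(x_i-\bar x)^T\Sigma^{-1}(x_i-\bar x)\le(1+\epsilon)(n+1)-1\le(1+2\epsilon)n .
\end{equation}
If $\{x:(x-c)^TH(x-c)\le n\}$ contains the points, averaging its constraints with the weights $u$ gives $\operatorname{tr}(H\Sigma)\le n$. Hence $\det H\le\det\Sigma^{-1}$. The enclosing ellipsoid defined by \eqref{eq:lift} therefore has at most $(1+2\epsilon)^{n/2}$ times the minimum volume.

\subsection{Algorithms}

Table \ref{tab:bounds} lists data-independent bounds for dense input. Here $\omega\approx2.372$ is the exponent of the best known matrix multiplication algorithm, and $C$ is a large constant. The fixed point methods guarantee $\epsilon$-primal feasibility. The WA, CD and ARCD algorithms guarantee $\epsilon$-approximate optimality.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Algorithm & Operations, up to logarithmic factors\\
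\hline
Interior point \cite{NN,Khachiyan} & $m^{3.5}$\\
Cutting plane \cite{LSW}, applied to ($P$) & $mn^{\omega+1}+n^6$\\
Frank--Wolfe, WA, CD \cite{Khachiyan,KY,TY,AST,TZL} & $mn^2/\epsilon$\\
Fixed point \cite{CCLY} & $mn^{\omega-1}/\epsilon$\\
Sketched fixed point \cite{CCLY,Cao} & $mn/\epsilon^2$ (leading term for large $m$)\\
Lazy fixed point \cite{WY} & $mn/\epsilon+m/\epsilon^{C}+m^{0.1}n^{\omega+1}/\epsilon^3$\\
\hline
ARCD (Theorem \ref{thm:ops}) & $mn^2+n^2\sqrt{mn/\epsilon}$\\
\hline
\end{tabular}
\caption{Complexity of algorithms for the MVEE.}\label{tab:bounds}
\end{table}

Up to logarithms, the new bound is never worse than $mn^2/\epsilon$. When $m\ge n^2$ and $n^{-3}\le\epsilon\le n^{-1}$, for example, it is smaller than every other entry by a power of $n$. It is not the smallest everywhere. The fixed point methods can be faster when $\epsilon$ is large or $m$ is close to $n$, and the first two entries are smaller when $\epsilon$ is extremely small.

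\section{Accelerated Randomized Coordinate Descent Algorithm}

\subsection{Coordinate-wise Smoothness and Regularization}

We use the variable $z=mu$, so that Khachiyan's initial point becomes $e$. Set
\[
\nu=\frac nm\le1,\qquad M(z)=\sum_{i=1}^m z_ix_ix_i^T,\qquad
f(z)=e^Tz-\frac1\nu\ln\det M(z),\qquad
\kappa_i(z)=\frac1\nu x_i^TM(z)^{-1}x_i .
\]
The function $f$ is convex, $\nu f(mu)$ differs from $h(u)$ by a constant, and $\nabla_if=1-\kappa_i$. For $z\ge0$ with $M(z)\succ0$,
\begin{equation}\label{eq:basic}
\sum_i z_i\kappa_i(z)=m,\qquad \nu z_i\kappa_i(z)\le1 .
\end{equation}
The first relation is a trace identity, and the second follows from $z_ix_ix_i^T\preceq M(z)$.

The determinant formula for a rank-one update gives $f(z+te_i)-f(z)=t-\nu^{-1}\ln(1+\nu t\kappa_i(z))$. Since $s-\ln(1+s)\le s^2$ for $|s|\le1/2$, we obtain from \eqref{eq:basic}
\begin{equation}\label{eq:smooth}
f(z+te_i)\le f(z)+t\nabla_if(z)+\nu\kappa_i(z)^2t^2\qquad\text{for }|t|\le z_i/2 .
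\end{equation}
This is a form of the coordinate-wise smoothness observed in \cite{TZL}.

Our regularizers combine the entropy and the logarithmic barrier. The following properties are proved in the Appendix.

\begin{lemma}\label{lem:scalar}
For $\gamma,\beta>0$, let
\[
\psi(t)=\gamma(t\ln t-t+1)+\beta(t-1-\ln t),\qquad \sigma(t)=t\psi''(t)=\gamma+\beta/t,
\]
and let $D(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b)$. For $a,b>0$ and $|s|\le1/2$:
\begin{enumerate}
\item[(a)] $D(a,b)\ge\sigma(b)(\sqrt a-\sqrt b)^2$, and hence $\sigma(b)a\le2\sigma(b)b+2D(a,b)$;
\item[(b)] $D((1+s)b,b)\le b\sigma(b)s^2$;
\item[(c)] $D(a,(1+s)b)-D(a,b)\le\sigma(b)\big((b-a)s+2as^2\big)$;
\item[(d)] $a(\psi'(a)-\psi'(b))\le2D(a,b)+a\sigma(a)$.
\end{enumerate}
\end{lemma}

The parameters of the algorithm are
\begin{equation}\label{eq:param}
\tau=\frac{\epsilon}{100m},\quad L=\ln\frac1\tau,\quad \rho=\frac{\epsilon}{20L},\quad
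\theta=\min\Big\{\frac14,\sqrt{\frac\rho\nu}\Big\},\quad
K=\Big\lceil\frac{4L}\theta\Big\rceil,\quad \delta=\frac1{4K}.
\end{equation}
Note that $L>5$. Put $\pi_k=(1-\theta)^k$ and $\pi_\infty=0$. For $k=0,1,\ldots$ and $k=\infty$, let $\psi_k,\sigma_k,D_k$ be the functions of Lemma \ref{lem:scalar} with
\[
\gamma=\rho+\pi_k,\qquad\beta=\tau^2+\pi_k .
\]
For positive vectors, write $\Psi_k(a)=\sum_i\psi_k(a_i)$ and $D_k(a,b)=\sum_iD_k(a_i,b_i)$. By construction,
\begin{equation}\label{eq:recursion}
\psi_{k+1}=(1-\theta)\psi_k+\theta\psi_\infty,\qquad \sigma_k(t)\ge\pi_k,\qquad t\sigma_k(t)\ge\pi_k .
\end{equation}

The algorithm minimizes $F=f+\Psi_\infty$ over $z>0$. Since $M(z)\preceq(e^Tz)M(e)$,
\begin{equation}\label{eq:below}
f(e)-f(z)\le m-e^Tz+m\ln(e^Tz)\le m\ln m .
\end{equation}
Thus $f$ is bounded below. The function $\psi_\infty$ is strictly convex and tends to infinity at $0$ and at $\infty$. So $F$ has a unique minimizer $z^*>0$, and we write $F^*=F(z^*)$.

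\subsection{The ARCD Algorithm}

The algorithm has $K$ stages. Stage $k$ starts from positive vectors $y^k,z^k$ and approximately minimizes
\begin{equation}\label{eq:G}
G_k(v)=f\big((1-\theta)y^k+\theta v\big)+(1-\theta)\Psi_\infty(y^k)+\theta\Psi_\infty(v)+(1-\theta)D_k(v,z^k)-F^*
\end{equation}
over $v>0$. The constant terms serve only the analysis. At a point $v$ of this stage, abbreviate $\kappa_i=\kappa_i((1-\theta)y^k+\theta v)$ and $d_i=\sigma_{k+1}(v_i)$. The scaled residual of coordinate $i$ is
\begin{equation}\label{eq:xi}
\xi_i=-\frac{\nabla_iG_k(v)}{d_i}
=\frac{\theta(\kappa_i-1)-\theta\psi_\infty'(v_i)-(1-\theta)\big(\psi_k'(v_i)-\psi_k'(z_i^k)\big)}{d_i}.
\end{equation}
We also define
\begin{equation}\label{eq:r}
c_i=\frac{\nu\theta^2v_i\kappa_i^2}{d_i},\qquad r_i=1+c_i+\xi_i^2,\qquad
R=\sum_ir_i,\qquad S=\sum_iv_id_i\xi_i^2 .
\end{equation}

\begin{algorithm}[H]
\caption{ARCD algorithm for model ($D$)}\label{alg}
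\begin{algorithmic}[1]
\STATE Input: $X$ and $\epsilon$. Set the parameters \eqref{eq:param} and $y^0=z^0=e$.
\FOR{$k=0,\ldots,K-1$}
\STATE $v\leftarrow z^k$
\REPEAT
\STATE Perform $m$ coordinate steps. In each, draw $i$ with probability $r_i/R$, evaluated at the current $v$, and set $v_i\leftarrow v_i\big(1+\xi_i/(10r_i)\big)$.
\UNTIL{$S\le\delta^2\pi_{k+1}$}
\STATE $z^{k+1}\leftarrow v$, \quad $y^{k+1}\leftarrow(1-\theta)y^k+\theta v$
\ENDFOR
\STATE Obtain $\bar y$ from $y^K$ by replacing the entries smaller than $\tau$ with zero.
\STATE Output: $u=\bar y/(e^T\bar y)$.
\end{algorithmic}
\end{algorithm}

Three remarks explain the design.
\begin{enumerate}
\item A step is a coordinate gradient step with stepsize $1/(10r_i\psi_{k+1}''(v_i))$. Since $r_i\ge2|\xi_i|$, it changes $v_i$ by at most $v_i/20$. All iterates are therefore positive.
\item The number $c_i$ is the curvature of the first term of \eqref{eq:G} along coordinate $i$, divided by $\psi_{k+1}''(v_i)$. A coordinate with a large curvature or residual is drawn more often, and its stepsize is reduced in the same proportion.
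\item The entropy keeps $c_i$ of order $v_i$ when $\kappa_i$ is bounded. The barrier gives $\sum_i\xi_i^2\le S/\pi_{k+1}$, so large residuals lead to descent even at points of very small weight.
\end{enumerate}

\subsection{Comparison of the ARCD and CD Algorithms}

With $t=x_i^TH(u)x_i$, the CD step of \cite{TZL} on coordinate $i$ is
\begin{equation}\label{eq:CD}
u_i\leftarrow\max\Big\{0,\ u_i+\frac{t-n}{t\max\{t,n\}}\Big\}.
\end{equation}
A different selection rule alone cannot improve its dependence on $\epsilon$.

\begin{proposition}\label{prop:CD}
Let $\epsilon\le1/8$, and take the $m=2n$ points $e_j$ and $\sqrt{1-4\epsilon}\,e_j$, $j=1,\ldots,n$. Starting from $u=e/m$, every sequence of steps \eqref{eq:CD} needs at least $n/(16\epsilon)$ steps before $u/(e^Tu)$ is $\epsilon$-approximately optimal.
\end{proposition}

\begin{proof}
The matrix $XUX^T$ is diagonal, and its entries $b_j$ start at $(1-2\epsilon)/n$. A step at the point $\sqrt a\,e_j$ changes its weight by at most $|1/n-1/t|=|a/n-b_j|/a$. It moves $b_j$ toward $a/n$ without passing that value. Hence $b_j$ stays in $[(1-4\epsilon)/n,1/n]$, and no step changes a weight by more than $8\epsilon/n$. Since $(1-4\epsilon)(1+\epsilon)<1-\epsilon$, an $\epsilon$-approximately optimal solution gives weight zero to the shorter points. Their total weight is initially $1/2$.
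\end{proof}

On these instances, Theorem \ref{thm:steps} below gives $\tO(n/\sqrt\epsilon)$ steps for the ARCD algorithm.

\section{Convergence Analysis of the Algorithm}

\subsection{Convergence Properties of the ARCD Algorithm}\label{sec:det}

We first show that the error decreases geometrically from stage to stage and that the output is correct. This subsection uses only the positivity of the iterates and the stopping tests. Its conclusions hold however the coordinates are drawn.

Define the nonnegative convex functions
\[
A(a)=D_\infty(a,z^*),\qquad B(a)=f(a)-f(z^*)-\nabla f(z^*)^T(a-z^*).
\]
Both vanish at $z^*$. Since $\nabla F(z^*)=0$, we have $F-F^*=A+B$ and
\begin{equation}\label{eq:GAB}
G_k(v)=B\big((1-\theta)y^k+\theta v\big)+(1-\theta)A(y^k)+\theta A(v)+(1-\theta)D_k(v,z^k).
\end{equation}
By \eqref{eq:recursion}, $G_k(v)$ is the sum of $f((1-\theta)y^k+\theta v)$, $\Psi_{k+1}(v)$ and an affine function. In particular, $G_k-\Psi_{k+1}$ is convex. For all $a,v>0$, this gives
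\begin{equation}\label{eq:strong}
G_k(v)-G_k(a)+D_{k+1}(a,v)\le\sum_id_i\xi_i(a_i-v_i).
\end{equation}
We measure the error by
\[
\cE_0=F(e)-F^*+D_0(z^*,e),\qquad \cE_{k+1}=G_k(z^{k+1})+D_{k+1}(z^*,z^{k+1}).
\]
By \eqref{eq:GAB} and the convexity of $A$,
\begin{equation}\label{eq:energy}
A(y^k)+B(y^k)+D_k(z^*,z^k)\le\cE_k .
\end{equation}
Throughout the analysis, put $W=8mL$.

\begin{lemma}\label{lem:opt}
We have $e^Tz^*\le m$, $2\cE_0+1\le W$, and
\begin{equation}\label{eq:kkt}
\kappa_i(z^*)=1+\rho\ln z_i^*+\tau^2(1-1/z_i^*),\qquad i=1,\ldots,m.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:kkt} states that $\nabla F(z^*)=0$. Multiply it by $z_i^*$ and sum. By \eqref{eq:basic} and $t\ln t\ge t-1$,
\[
m\ge e^Tz^*+(\rho+\tau^2)(e^Tz^*-m).
\]
Hence $e^Tz^*\le m$. Also, \eqref{eq:kkt} and $\kappa_i(z^*)\ge0$ imply $z_i^*\ge\tau^2/2$. Since $\Psi_\infty(e)=0$ and $D_0(z^*,e)=\Psi_0(z^*)$, inequality \eqref{eq:below} gives
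\[
\cE_0=f(e)-f(z^*)+\sum_i(z_i^*-1)\ln z_i^*\le2m\ln m+m\ln\frac2{\tau^2}\le4mL-1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:outer}
For every $k\le K$ reached by the algorithm, $\cE_k\le W\pi_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:GAB}, \eqref{eq:energy} and the convexity of $B$, we have $G_k(z^*)\le(1-\theta)\cE_k$.

Let $v=z^{k+1}$ and $\Delta=D_{k+1}(z^*,v)$. Since $G_k\ge0$, we have $\Delta\le\cE_{k+1}$. The stopping test and $v_id_i\ge\pi_{k+1}$ give $|\xi_i|\le\delta$ for all $i$. Write $z_i^*-v_i=t_i^2+2\sqrt{v_i}\,t_i$, where $t_i=\sqrt{z_i^*}-\sqrt{v_i}$. Lemma \ref{lem:scalar}(a) gives $\sum_id_it_i^2\le\Delta$. By the Cauchy--Schwarz inequality,
\[
\sum_id_i\xi_i(z_i^*-v_i)\le\delta\Delta+2\sqrt{S\Delta}\le\delta(2\Delta+\pi_{k+1}).
\]
Thus \eqref{eq:strong} with $a=z^*$ yields
\[
\cE_{k+1}\le(1-\theta)\cE_k+\delta(2\cE_{k+1}+\pi_{k+1}).
\]
For $b_k=2\cE_k/\pi_k+1$, this says $(1-2\delta)b_{k+1}\le b_k$. Since $(1-2\delta)^K\ge1/2$, we conclude that $\cE_k/\pi_k\le b_k/2\le b_0\le W$.
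\end{proof}

\begin{proposition}\label{prop:correct}
Whenever Algorithm \ref{alg} terminates, its output is $\epsilon$-approximately optimal.
\end{proposition}

\begin{proof}
Write $y=y^K$ and $M^*=M(z^*)$. We have $\pi_K\le\tau^4$, $m\tau=\rho L/5$ and $L^2\tau<1/5$. Therefore
\[
A(y)+B(y)\le8mL\tau^4\le\rho\tau^2 .
\]
By Lemma \ref{lem:scalar}(a), the bound on $A(y)$ gives $|\sqrt{y_i}-\sqrt{z_i^*}|\le\tau$. Hence $z_i^*\ge\tau/4$ whenever $\bar y_i>0$. Since also $z_i^*\le m$, equation \eqref{eq:kkt} gives
\[
\begin{aligned}
\kappa_i(z^*)&\le1+\rho L+\tau^2\le1+0.06\epsilon&&\text{for all }i,\\
\kappa_i(z^*)&\ge1-\rho(L+\ln4)-4\tau\ge1-0.11\epsilon&&\text{if }\bar y_i>0 .
\end{aligned}
\]
Let $t_j$ be the eigenvalues of $(M^*)^{-1}M(y)$. Then
\[
B(y)=\nu^{-1}\sum_j(t_j-1-\ln t_j)\ge\sum_j(\sqrt{t_j}-1)^2,
\]
so $|t_j-1|\le3\tau\le0.03\epsilon$. The deleted entries have sum at most $m\tau=0.01\epsilon$, and $x_ix_i^T\preceq\nu\kappa_i(z^*)M^*\preceq2M^*$. It follows that
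\[
(1-0.05\epsilon)M^*\preceq M(\bar y)\preceq(1+0.03\epsilon)M^* .
\]
Consequently $\kappa_i(\bar y)\le1+\epsilon/3$ for all $i$, and $\kappa_i(\bar y)\ge1-\epsilon/3$ when $\bar y_i>0$. By \eqref{eq:basic}, $m/(e^T\bar y)$ lies in $[1-\epsilon/3,1+\epsilon/3]$. Finally,
\[
x_i^TH(u)x_i=n\,\kappa_i(\bar y)\,\frac{e^T\bar y}{m}.
\]
The claim follows from $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$ and $\frac{1-\epsilon/3}{1+\epsilon/3}\ge1-\epsilon$.
\end{proof}

Next we show that every stage starts with an objective value of the order of the current error.

\begin{lemma}\label{lem:warm}
In every stage, $G_k(z^k)\le31W\pi_{k+1}$.
\end{lemma}

\begin{proof}
For $k=0$, we have $G_0(e)=F(e)-F^*\le W$, which suffices. For $k\ge1$, consider the nonnegative convex function
\[
q(s)=B\big(y^{k-1}+s(z^k-y^{k-1})\big),\qquad0\le s\le1/2 .
\]
The points $y^{k-1}$, $y^k$ and $(1-\theta)y^k+\theta z^k$ correspond to $s=0$, $\theta$ and $2\theta-\theta^2$. Let $t_j>-1$ be the eigenvalues of $M(y^{k-1})^{-1}M(z^k-y^{k-1})$. Then
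\[
q''(s)=\frac1\nu\sum_j\frac{t_j^2}{(1+st_j)^2}.
\]
For $s\le1/4$ we have $1+st_j\le\frac32(1+2st_j)$, and so $q''(2s)\le\frac94q''(s)$. Hence
\[
q(2\theta)-2q(\theta)+q(0)=4\int_0^{\theta/2}\!\!\int_0^{\theta/2}q''(2s+2s')\,ds\,ds'
\le9\big(q(\theta)-2q(\theta/2)+q(0)\big).
\]
Thus $q(2\theta)\le11q(\theta)+8q(0)$. By convexity, the same upper bound holds for $q$ on all of $[\theta,2\theta]$.

By \eqref{eq:GAB} for stage $k-1$, we also have $\theta A(z^k)\le G_{k-1}(z^k)\le\cE_k$. Together with \eqref{eq:energy}, this gives
\[
G_k(z^k)\le11B(y^k)+8B(y^{k-1})+A(y^k)+\theta A(z^k)\le12\cE_k+8\cE_{k-1}.
\]
By Lemma \ref{lem:outer} and $\theta\le1/4$, the right side is at most $(16+128/9)W\pi_{k+1}$.
\end{proof}

\subsection{Global Convergence Rate of the ARCD Algorithm}

Fix a stage $k$ and condition on the earlier stages. By \eqref{eq:GAB}, $G_k(v)\ge(1-\theta)D_k(v,z^k)$, so $G_k$ has a minimizer $\hat v>0$. Define
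\[
\Lambda(v)=G_k(v)-G_k(\hat v)+D_{k+1}(\hat v,v)\ge0 .
\]

\begin{lemma}\label{lem:step}
Let $v^\dagger$ be obtained from $v$ by one coordinate step. Then $G_k(v^\dagger)\le G_k(v)$, and
\[
\E\,G_k(v^\dagger)\le G_k(v)-\frac{S}{20R},\qquad
\E\,\Lambda(v^\dagger)\le\Lambda(v)-\frac{S+\Lambda(v)}{20R}.
\]
\end{lemma}

\begin{proof}
Suppose that $i$ is drawn, and put $s=\xi_i/(10r_i)$. Apply \eqref{eq:smooth} at $(1-\theta)y^k+\theta v$ with $t=\theta v_is$, and apply Lemma \ref{lem:scalar}(b) to $\psi_{k+1}$. Since $1+c_i\le r_i$, we get
\begin{equation}\label{eq:descent}
G_k(v^\dagger)-G_k(v)\le v_id_i\big(-\xi_is+(1+c_i)s^2\big)\le-0.09\,\frac{v_id_i\xi_i^2}{r_i}.
\end{equation}
This proves the first two assertions.

Next use Lemma \ref{lem:scalar}(c), followed by Lemma \ref{lem:scalar}(a) and $\xi_i^2/r_i\le\min\{1,\xi_i^2\}$:
\begin{align*}
r_i\big(D_{k+1}(\hat v,v^\dagger)-D_{k+1}(\hat v,v)\big)
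&\le0.1\,d_i\xi_i(v_i-\hat v_i)+0.02\,d_i\hat v_i\,\xi_i^2/r_i\\
&\le0.1\,d_i\xi_i(v_i-\hat v_i)+0.04\,v_id_i\xi_i^2+0.04\,D_{k+1}(\hat v_i,v_i).
\end{align*}
By \eqref{eq:strong} with $a=\hat v$, the sum of the right sides over $i$ is at most $-0.1\Lambda(v)+0.04S+0.04\Lambda(v)$. Adding the contribution of \eqref{eq:descent}, we obtain
\[
R\,\big(\E\,\Lambda(v^\dagger)-\Lambda(v)\big)\le-0.05S-0.06\Lambda(v). \qedhere
\]
\end{proof}

It remains to bound $R$. Individual values $\kappa_i$ may be large during the run. The next lemma shows that a large $\kappa_i$ forces a large residual or a large distance from $z^k$, and both can be paid for.

\begin{lemma}\label{lem:R}
Put $V=204W$. At every $v>0$ with $G_k(v)\le G_k(z^k)$, we have $R\le2(V+S/\pi_{k+1})$.
\end{lemma}

\begin{proof}
If $\kappa_i\le2$, then $c_i\le4v_i$, because $\nu\theta^2\le\rho\le d_i$.

Suppose that $\kappa_i>2$. By \eqref{eq:basic}, $\nu\theta v_i\kappa_i\le1$. Hence \eqref{eq:xi} gives
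\[
\frac{c_i}2\le\frac{\theta\kappa_i}{2d_i}\le\frac{\theta(\kappa_i-1)}{d_i}
=\xi_i+\frac{\theta\psi_\infty'(v_i)}{d_i}+\frac{(1-\theta)\,v_i\big(\psi_k'(v_i)-\psi_k'(z_i^k)\big)}{v_id_i}.
\]
The second term is at most $v_i$, since $\psi_\infty'(v_i)\le\rho v_i+\tau^2\le v_id_i$. By \eqref{eq:recursion}, $v_id_i\ge(1-\theta)\pi_k$ and $d_i\ge(1-\theta)\sigma_k(v_i)$. Lemma \ref{lem:scalar}(d) therefore bounds the third term by $2D_k(v_i,z_i^k)/\pi_k+1$.

Since $2\xi_i\le1+\xi_i^2$, in both cases we have
\begin{equation}\label{eq:ri}
r_i\le4+2\xi_i^2+4v_i+4D_k(v_i,z_i^k)/\pi_k .
\end{equation}
We now sum these terms. First, $\sum_i\xi_i^2\le S/\pi_{k+1}$. Next, \eqref{eq:GAB} and Lemma \ref{lem:warm} give $D_k(v,z^k)\le31W\pi_k$, while \eqref{eq:energy} and Lemma \ref{lem:outer} give $D_k(z^*,z^k)\le W\pi_k$. By Lemma \ref{lem:scalar}(a) and $\sigma_k\ge\pi_k$,
\[
\sum_i\Big(\sqrt{z_i^*}-\sqrt{z_i^k}\Big)^2\le W,\qquad
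\sum_i\Big(\sqrt{v_i}-\sqrt{z_i^k}\Big)^2\le31W .
\]
It follows that $e^Tz^k\le2e^Tz^*+2W\le4W$ and $e^Tv\le2e^Tz^k+62W\le70W$. Summing \eqref{eq:ri} gives $R\le(4+280+124)W+2S/\pi_{k+1}$.
\end{proof}

\begin{lemma}\label{lem:stage}
Put $\lambda_*=\delta^2/(80V)$. The expected number of coordinate steps in a stage is at most
\[
N_0=m+80V\big(1+\ln(1+V/\lambda_*)\big)=O(mL^2).
\]
\end{lemma}

\begin{proof}
Consider the steps of the stage continued indefinitely. Since $G_k$ never increases, Lemma \ref{lem:R} applies to every iterate. Write $\lambda=\Lambda(v)/\pi_{k+1}$ and $s=S/\pi_{k+1}$. We have
\[
D_{k+1}(\hat v,z^k)\le D_k(\hat v,z^k)\le\tfrac43G_k(\hat v)\le\tfrac43G_k(z^k).
\]
By Lemma \ref{lem:warm}, the initial value of $\lambda$ is therefore at most $\frac73\cdot31W\le V$. Lemmas \ref{lem:step} and \ref{lem:R} give
\[
\E\,\lambda^\dagger-\lambda\le-\frac{s+\lambda}{40(V+s)}\le-\frac{\lambda}{40(V+\lambda)} .
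\]
The function $\varphi(\lambda)=\lambda+V\ln(1+\lambda/\lambda_*)$ is nonnegative and concave. For $\lambda\ge\lambda_*$, it satisfies $\varphi'(\lambda)\ge(V+\lambda)/(2\lambda)$, and hence
\[
\E\,\varphi(\lambda^\dagger)\le\varphi(\lambda)+\varphi'(\lambda)(\E\,\lambda^\dagger-\lambda)\le\varphi(\lambda)-\frac1{80}.
\]
Let $T$ be the first time at which $\lambda<\lambda_*$. Summing the last inequality up to time $\min\{T,t\}$ and letting $t\to\infty$ gives $\E\,T\le80\varphi(V)=N_0-m$.

At time $T$ and at all later times, $G_k(v)-G_k(\hat v)\le\lambda_*\pi_{k+1}$. The expected decrease of $G_k$ in one step cannot exceed this gap. By Lemmas \ref{lem:step} and \ref{lem:R},
\[
s\le20R\lambda_*\le40\lambda_*(V+s)\le\frac{\delta^2}2+\frac s2 .
\]
Thus $s\le\delta^2$ from time $T$ on, and the stage ends after at most $T+m$ steps. Finally, $V=O(mL)$ and $\ln K=O(L)$, so $N_0=O(mL^2)$.
\end{proof}

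We can now state the first main result.

\begin{theorem}\label{thm:steps}
Let $X\in\R^{n\times m}$ have rank $n$, let $0<\epsilon\le1$, and put $L=\ln(100m/\epsilon)$. With probability one, the ARCD algorithm terminates and returns an $\epsilon$-approximately optimal solution. Its expected number of coordinate steps is at most
\[
KN_0=O\Big(L^3\big(m+\sqrt{mnL/\epsilon}\,\big)\Big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:stage} to each of the $K=O(L/\theta)$ stages, and use $m/\theta\le4m+\sqrt{20mnL/\epsilon}$. Proposition \ref{prop:correct} shows that the output is correct.
\end{proof}

\subsection{Complexity Analysis of the ARCD Algorithm}

Keeping all the numbers $r_i$ up to date would cost $O(mn)$ operations per step. We show how to draw a coordinate without computing them.

During stage $k$, maintain the matrix $Q=\nu^{-1}M((1-\theta)y^k+\theta v)^{-1}$. The Sherman--Morrison formula updates it in $O(n^2)$ operations per step. Since $\kappa_i=x_i^TQx_i$, any single pair $\xi_i,r_i$ can be computed in $O(n^2)$ operations. Moreover, \eqref{eq:xi} and \eqref{eq:r} give
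\begin{equation}\label{eq:affine}
r_i=\|p_i\|^2,\qquad
p_i=\big(1,\ \theta\sqrt{\nu v_i/d_i}\,\kappa_i,\ \xi_i\big)^T=a_i+(x_i^TQx_i)\,b_i .
\end{equation}
Here $a_i,b_i\in\R^3$ are computed in $O(1)$ operations from $v_i$, $z_i^k$ and the parameters of the stage. A step on coordinate $i$ changes only the pair $a_i,b_i$ and the matrix $Q$.

We use the following form of the Johnson--Lindenstrauss lemma, due to Achlioptas \cite{Achlioptas}. Let $\Pi$ have $J$ rows and independent entries, each uniform on $\{\pm J^{-1/2}\}$. For every fixed vector $p$ and $0<\alpha\le1/2$,
\begin{equation}\label{eq:JL}
\Pr\Big\{\big|\,\|\Pi p\|^2-\|p\|^2\big|>\alpha\|p\|^2\Big\}\le2\exp(-J\alpha^2/8).
\end{equation}
Set
\[
N=\lceil10KN_0\rceil,\qquad \ell=\lceil\log_2m\rceil,\qquad \alpha=\frac1{10\ell},\qquad
J=\lceil8\alpha^{-2}\ln(40mN)\rceil=O(L^3).
\]
Draw independent $J\times3$ matrices $\Pi_1,\ldots,\Pi_m$ of this kind. Take a binary tree with leaves $1,\ldots,m$, depth $\ell$ and fewer than $2m$ nodes. We identify a node with the set $I$ of leaves below it. The node stores the $O(Jn^2)$ coefficients of the affine map
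\[
T_I(Z)=\sum_{i\in I}\Pi_i\big(a_i+(x_i^TZx_i)b_i\big),\qquad Z\in\R^{n\times n}.
\]
Building the tree from the leaves upward takes $O(mJn^2)$ operations. A step changes only the nodes on one path, and updating them takes $O(\ell Jn^2)$ operations.

The number $\hat r_I=\|T_I(Q)\|^2$ estimates $r_I=\sum_{i\in I}r_i$ and is evaluated in $O(Jn^2)$ operations. Write $\hat R$ for the estimate at the root. We call a state of the algorithm \emph{accurate} if $|\hat r_I-r_I|\le\alpha r_I$ at every node.

A \emph{trial} consists of two parts.
\begin{enumerate}
\item Walk from the root to a leaf $i$, each time choosing between the two children in proportion to their estimates. Record the product $P_i$ of the probabilities used.
\item Compute $r_i$ exactly, and accept $i$ with probability $\min\{1,r_i/(2P_i\hat R)\}$.
\end{enumerate}
The trial is rejected if a denominator vanishes. It costs $O(\ell Jn^2)$ operations. To draw a coordinate, we repeat trials until one is accepted.

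\begin{lemma}\label{lem:trial}
In an accurate state, a trial is accepted with probability at least $1/3$. Given acceptance, its index is $i$ with probability exactly $r_i/R$.
\end{lemma}

\begin{proof}
The walk moves from a node $I$ to its child $I'$ with probability at least $(1-2\alpha)r_{I'}/r_I$. Also $\hat R\ge(1-\alpha)R$. Hence $P_i\hat R\ge(1-2\alpha)^{\ell+1}r_i\ge r_i/2$. The trial therefore reaches and accepts $i$ with probability exactly $r_i/(2\hat R)$. These probabilities sum to $R/(2\hat R)\ge1/3$.
\end{proof}

\begin{theorem}\label{thm:ops}
Let $X$, $\epsilon$ and $L$ be as in Theorem \ref{thm:steps}. An $\epsilon$-approximately optimal solution can be computed in an expected number of
\[
O\Big(n^2L^7\big(m+\sqrt{mnL/\epsilon}\,\big)\Big)=\tO\big(mn^2+n^2\sqrt{mn/\epsilon}\,\big)
\]
operations, while storing $O(mn^2L^3)$ numbers. The output is always correct.
\end{theorem}

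\begin{proof}
A \emph{run} draws the matrices $\Pi_i$ and executes Algorithm \ref{alg}, selecting coordinates by trials. It recomputes $Q$ and rebuilds the tree at the start of each stage. If it has not finished after $30N$ trials, we abandon it and start an independent run. Section \ref{sec:det} makes no assumption on the choice of coordinates, so every finished run gives a correct output.

We first bound the cost of a run. Its trials and steps take $O(N\ell Jn^2)$ operations. Starting a stage takes $O(mJn^2)$ operations, and a stopping test takes $O(mn^2)$. Apart from the first stage start, each occurs at most once per $m$ steps. Since $N\ge m$, a run costs $O(N\ell Jn^2)=O(Nn^2L^4)$ operations.

It remains to show that a run finishes with probability at least $0.7$. Inequality \eqref{eq:JL} requires a vector that is independent of the sketch, so we compare the run with an auxiliary process. This process has no limit on the number of trials. It uses trials in accurate states, and in all other states it draws directly from the distribution $r_i/R$.

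By Lemma \ref{lem:trial}, for every fixed value of $(\Pi_1,\ldots,\Pi_m)$, the iterates of the auxiliary process have exactly the law of Algorithm \ref{alg}. They are therefore independent of $(\Pi_1,\ldots,\Pi_m)$. Each of the following events for the auxiliary process has probability at most $0.1$.
\begin{enumerate}
\item It takes more than $N$ steps. This follows from Theorem \ref{thm:steps} and Markov's inequality.
\item One of its first $N$ steps starts in a state that is not accurate. To see this, condition on the iterates and apply \eqref{eq:JL} to the vector $(p_i)_{i\in I}$, for each state and each node $I$. The union bound is $4mN\exp(-J\alpha^2/8)\le0.1$.
\item Its first $N$ steps use more than $30N$ trials. By Lemma \ref{lem:trial}, they use at most $3N$ trials in expectation, and Markov's inequality applies.
\end{enumerate}
Let the run and the auxiliary process use the same random numbers. Outside these three events they coincide, and the run finishes. The expected number of runs is thus at most $10/7$. The storage is dominated by the tree.
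\end{proof}

Since $2\sqrt{mn/\epsilon}\le m+n/\epsilon$, the bound is also $\tO(mn^2+n^3/\epsilon)$. For the volume of the ellipsoid, it has the following consequence.

\begin{corollary}\label{cor:volume}
Suppose that $x_1,\ldots,x_m$ span $\R^n$ affinely, and let $0<\eta\le1$. An enclosing ellipsoid with at most $1+\eta$ times the minimum volume can be computed in $\tO(mn^2+n^3\sqrt{m/\eta})$ expected operations.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:ops} to the lifted points of Section \ref{sec:lift} with $\epsilon=\eta/(2n)$. The volume ratio is at most $(1+\eta/n)^{n/2}\le\exp(\eta/2)\le1+\eta$.
\end{proof}

\section{Conclusions}

The ARCD algorithm improves the global guarantee for coordinate descent on the MVEE problem in two respects.
\begin{enumerate}
\item It reaches an $\epsilon$-approximately optimal solution in $\tO(m+\sqrt{mn/\epsilon})$ expected steps on every instance. By Proposition \ref{prop:CD}, no selection rule achieves this with the CD steps \eqref{eq:CD} from Khachiyan's initial point.
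\item The amortized cost of a step depends only polylogarithmically on the number of points. As a result, for $m\ge n^2$ the minimum volume is approximated within any fixed factor greater than one in $\tO(mn^2)$ operations.
\end{enumerate}

Two directions remain open. The first is practical: the sampling tree stores $\tO(mn^2)$ numbers, the constants and logarithmic factors are not optimized, and we have made no numerical tests or finite precision analysis. The second is the optimal complexity of the problem, a question raised in \cite{WY}. We prove no lower bound for general algorithms, and we do not know whether fast matrix multiplication can reduce the cost of a step from $n^2$ to $n^{\omega-1}$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
With $t=a/b$, we have
\[
D(a,b)=\gamma b\,(t\ln t-t+1)+\beta\,(t-1-\ln t).
\]

(a) The inequalities $1-1/\sqrt t\le\ln\sqrt t\le\sqrt t-1$ show that both expressions in parentheses are at least $(\sqrt t-1)^2$. Since $\gamma b+\beta=b\sigma(b)$, the first claim follows. For the second, use $a\le2b+2(\sqrt a-\sqrt b)^2$.

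(b) For $|s|\le1/2$, we have $s-s^2\le\ln(1+s)\le s$. At $t=1+s$, both expressions in parentheses are therefore at most $s^2$.

(c) The left side equals
\[
\gamma\big(bs-a\ln(1+s)\big)+\beta\Big(\ln(1+s)-\frac ab\cdot\frac s{1+s}\Big).
\]
Apply the bounds on $\ln(1+s)$ from (b), together with $s/(1+s)\ge s-2s^2$.

(d) The left side equals $\gamma a\ln t+\beta(t-1)$. We have $a\ln t\le b(t\ln t-t+1)+a$. Since $2\ln t\le t$, we also have $t-1\le2(t-1-\ln t)+1$. Multiply these inequalities by $\gamma$ and $\beta$, add them, and use $\gamma a+\beta=a\sigma(a)$.
\end{proof}

\end{document}
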